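\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\renewcommand{\paragraph}[1]{\vspace{5pt}\noindent\textbf{#1}}
\newcommand{\DHondt}{\text{D'Hondt}_{\omega}}
\newcommand{\Adams}{\text{Adams}_{\omega}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\title{Apportionment with Weighted Seats as Bin Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In apportionment with weighted seats, positions of unequal value are shared
among parties in proportion to their votes. Chingoma, Endriss, de Haan, Haret
and Maly showed that their weighted D'Hondt method and their Greedy method
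both satisfy lower quota up to any seat of a party that exceeds its quota.
We give one proof, a few lines long, for both methods. It treats a party as a
bin whose capacity is its quota, and it applies to every method that hands out
the seats heaviest first and overfills a bin only when the current seat fits
nowhere. As in the original model, a party may hold any number of seats.
A companion argument recovers the upper quota guarantees of the Greedy and
weighted Adams methods.
\end{abstract}

\section{Introduction}

When parties share out committee chairs or ministries, it matters which
positions a party receives and not only how many. Chingoma et al.~\cite{CEHHM}
capture this by giving each seat a weight and entitling each party to a
proportional share of the total weight, its \emph{quota}. Since seats are
indivisible, quotas can in general be met only approximately.

Their central positive result concerns a relaxation of lower quota called
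WLQ-X-r. This axiom forbids a party above its quota from holding any seat that
another party could add to its own without exceeding its quota. They prove
that weighted versions of the D'Hondt and largest remainder methods, called
$\DHondt$ and Greedy, both satisfy it.

We show that the two results hold for the same reason. Both methods overfill a
party only with a seat that fits nowhere. So the last seat of an overfull
party fitted nowhere when it was handed out. It still fits nowhere at the end,
and neither do that party's other seats, which are at least as heavy.

\paragraph{Related work.}
The original proofs~\cite[Section~3]{CEHHM} treat the two methods separately,
each by contradiction. The one for Greedy examines the round in which a party
first passes its quota. The one for $\DHondt$ sums over the parties to locate
a round in which a quota is passed, combines three inequalities between
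ratios, and then discusses the seats awarded before and after that round.

A second route to the result for $\DHondt$ runs through scheduling. Reading
parties as machines with speeds given by their votes turns $\DHondt$ into the
longest-processing-time rule. Fotakis et al.~\cite{FKKMS} showed that this rule
yields a pure Nash equilibrium of the load balancing game; the textbook proof
is an induction on the jobs~\cite{Vocking}. The equilibrium property implies
WLQ-X-r, but Greedy does not have it (see Section~\ref{sec:lower}). In fair
division with entitlements and identical valuations, Klein Elmalem et
al.~\cite{KGS} obtain a related `up to one item' guarantee, WEF$(0,1)$, and
Springer et al.~\cite{SHY} obtain weighted envy-freeness up to any item.

Both of our tools are borrowed. The \emph{any-fit} condition adapts a notion
from Johnson's work on bin packing~\cite{Johnson}. Looking at the last job on
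a machine is a standard device in scheduling~\cite{Graham}, and Chingoma et
al.\ use it themselves for their weighted Adams method. What we add is the
observation that $\DHondt$ and Greedy are any-fit methods, and that WLQ-X-r
needs nothing more.

\paragraph{Contribution.}
Theorem~\ref{thm:lower} proves both lower quota theorems of~\cite{CEHHM} at
once, in the original model and for arbitrary tie-breaking, and extends them to
all any-fit methods. The proof is direct, with no induction, no summation over
parties and no distinction between earlier and later seats. For completeness
we also prove the upper quota and envy-freeness theorems of that paper. There
the gain is small, as the original arguments are already short. No proof below
relies on an outside result.

\paragraph{Outline.}
We fix notation in Section~\ref{sec:model}. The main proof is in
Section~\ref{sec:lower}, and its counterpart for upper quota is in
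Section~\ref{sec:upper}.

\section{The Model}\label{sec:model}

The definitions in this section, and all the axioms below, are those
of~\cite{CEHHM}. Let $[k]=\{1,\dots,k\}$. An \emph{election instance} consists
of votes $\vec v=(v_1,\dots,v_m)$ for $m$ parties and weights
$\vec w=(w_1,\dots,w_k)$ for $k$ seats. All of these numbers are positive, and
$w_1\geqslant\dots\geqslant w_k$. With $n=\sum_p v_p$ and $\omega=\sum_t w_t$,
party $p$ has \emph{quota} $q(p)=\omega v_p/n$.

A \emph{seat assignment} $\vec s\in[m]^k$ gives seat $t$ to party $s_t$. A party
may hold any number of seats (\emph{full supply}). We think of seat $t$ as being
handed out in round $t$, and write
\[
  g_p(t)=\sum_{u<t,\ s_u=p} w_u
  \qquad\text{and}\qquad
  r(p)=\sum_{u\in[k],\ s_u=p} w_u
\]
for the weight that $p$ holds before round $t$ and at the end, respectively.
Thus $g_p(t)\leqslant r(p)$. A \emph{weighted-seat assignment method} (WSAM)
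maps election instances to seat assignments. It \emph{satisfies} an axiom if
every assignment it can return does.

\begin{definition}[Greedy, $\DHondt$ and $\Adams$]
In rounds $t=1,\dots,k$, these methods give seat $t$ to a party $p$ with the
highest \emph{score}, the scores being, respectively,
\[
  q(p)-g_p(t),\qquad \frac{v_p}{g_p(t)+w_t},\qquad \frac{v_p}{g_p(t)}.
\]
Here $v_p/0=\infty$, and ties may be broken in any way.
\end{definition}

\section{Lower Quota}\label{sec:lower}

We begin with the axiom to be established.

\begin{definition}[WLQ-X-r]
A seat assignment provides WLQ-X-r if $r(x)+w_u>q(x)$ whenever $x$ is a party
with $r(x)<q(x)$ and $u$ is a seat held by a party $y$ with $r(y)>q(y)$.
\end{definition}

\noindent
Now view each party as a bin with capacity equal to its quota.

\begin{definition}[Any-fit methods]
Seat $t$ \emph{fits} party $p$ if $g_p(t)+w_t\leqslant q(p)$. A WSAM is
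\emph{any-fit} if, in each round, it gives the seat to a party that the seat
fits, provided there is one.
\end{definition}

\begin{theorem}\label{thm:lower}
Greedy and $\DHondt$ are any-fit, and every any-fit WSAM satisfies WLQ-X-r.
\end{theorem}

\begin{proof}
Seat $t$ fits $p$ if and only if the Greedy score of $p$ is at least $w_t$, and
also if and only if its $\DHondt$ score is at least $n/\omega$. Neither
threshold depends on $p$, so if the seat fits some party, it fits every party
with the highest score. Hence both methods are any-fit.

Now take any any-fit WSAM. Let $u$ be a seat of a party $y$ with $r(y)>q(y)$,
and let $t\geqslant u$ be the last seat of $y$. As $g_y(t)+w_t=r(y)>q(y)$,
seat~$t$ does not fit its recipient, so it fits no party. Therefore every party
$x$ has
\[
  r(x)+w_u\;\geqslant\; g_x(t)+w_t\;>\;q(x). \qedhere
\]
\end{proof}

\noindent
The next example shows why we look at the last seat of $y$, rather than at the
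seat that first takes $y$ over its quota.

\begin{example}
Let $\vec v=(7,1,1,1,1)$ and $\vec w=(6,3,2)$, so that $q(p)=v_p$. Under
$\DHondt$, party~1 scores $7/6$, $7/9$ and $7/11$ in the three rounds, against
$1/6$, $1/3$ and $1/2$ for each rival, and so takes every seat. It passes its
quota in round~2. That round only tells us that a seat of weight~$3$ fits
nowhere, and says nothing about the lighter seat that follows. Round~3 tells us
that a seat of weight~$2$ fits nowhere, which settles all three seats at once.
\end{example}

\noindent
The equilibrium property mentioned in the introduction says that
$r(y)/v_y\leqslant (r(x)+w_u)/v_x$ for all parties $x,y$ and every seat $u$
of~$y$. It cannot serve as a common explanation for the two methods: for
$\vec v=(7,3)$ and $\vec w=(1,1)$, Greedy gives each party one seat, yet
$1/3>2/7$.

\section{Upper Quota}\label{sec:upper}

For upper quota, we ask whether a party has any room left, instead of whether
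it has room for the whole seat.

\begin{definition}[WUQ-X]
A seat assignment provides WUQ-X if $r(y)-w_u<q(y)$ whenever $u$ is a seat held
by a party $y$ with $r(y)>q(y)$.
\end{definition}

\noindent
Call party $p$ \emph{open} in round $t$ if $g_p(t)<q(p)$. Every round has an
open party, because $\sum_p g_p(t)<\omega=\sum_p q(p)$.

\begin{theorem}\label{thm:upper}
Greedy and $\Adams$ give every seat to an open party, and every WSAM that does
so satisfies WUQ-X.
\end{theorem}

\begin{proof}
A party is open if and only if its Greedy score exceeds $0$, and also if and
only if its $\Adams$ score exceeds $n/\omega$. As some party is open, so is
every party with the highest score.

Now take any WSAM that gives every seat to an open party. If $u$ is a seat of
$y$ and $t\geqslant u$ is the last seat of $y$, then
$r(y)-w_u\leqslant r(y)-w_t=g_y(t)<q(y)$.
\end{proof}

\noindent
A party that the current seat fits is open. So the conditions of
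Theorems~\ref{thm:lower} and~\ref{thm:upper} can always be met together, and
Greedy is just one way of doing so.

\begin{corollary}
Suppose a WSAM gives each seat, heaviest first, to any party that it fits, or to
any open party if it fits none. Then it satisfies both WLQ-X-r and WUQ-X.
\end{corollary}

\noindent
It remains to treat envy-freeness. The following proof is that of Chingoma et
al.~\cite[Section~4]{CEHHM}, in our notation.

\begin{definition}[WEFX]
A seat assignment provides WEFX if $(r(y)-w_u)/v_y\leqslant r(x)/v_x$ for all
parties $x,y$ and every seat $u$ held by $y$.
\end{definition}

\begin{theorem}
$\Adams$ satisfies WEFX.
\end{theorem}

\begin{proof}
Let $t\geqslant u$ be the last seat of $y$. Since $\Adams$ gives it to a party
$p$ minimising $g_p(t)/v_p$,
\[
  \frac{r(y)-w_u}{v_y}\;\leqslant\;\frac{g_y(t)}{v_y}
  \;\leqslant\;\frac{g_x(t)}{v_x}\;\leqslant\;\frac{r(x)}{v_x}. \qedhere
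\]
\end{proof}

\section{Conclusion and Future Work}

The quota guarantees for weighted seats come from two conditions on a single
round. When seats are handed out heaviest first, placing each seat where it fits
whenever possible gives WLQ-X-r, and placing it with an open party gives WUQ-X.
The scores of the three methods matter only in that they enforce one or both of
these conditions.

This leaves a good deal of freedom in designing a method. Greedy meets both
conditions, but it can make a party worse off when a new lightest seat is
added~\cite[Section~5]{CEHHM}. We have not investigated whether some other
method meeting both conditions avoids this.

\end{document}
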